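\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large Avoiding Conflict on Mini-Batches Can Force\\ Arbitrary Dynamics on the Pareto Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic multi-gradient descent (SMG) approaches Pareto stationarity at the single-objective rate, but this rate says nothing about the trade-off that the iterates hold. We show that the trade-off can be made to approximate any prescribed dynamics, for a whole class of methods at once. Fix a Lipschitz vector field on the weight simplex that points inward at the boundary, an accuracy, a time window, and a constant $\kappa\in(0,1)$. We construct a dataset of two samples, with nearly isotropic quadratic losses and arbitrarily small noise, that has the following property. Suppose each step of a method lowers all losses on a shared mini-batch by at least $\kappa$ times the step length times the mini-batch Pareto-stationarity measure, and suppose the total decrease is infinite. Then, from any initial point and after a change of clock, the iterates eventually track the flow of the field, to the given accuracy, on every window of the given length. This holds for every sequence of mini-batches.

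\smallskip
\noindent\fbox{\parbox{0.96\linewidth}{The key is a ratchet. Changing the mini-batch lifts the objective vector off the Pareto front in an almost tangential direction chosen by the data. A step that harms no objective can only bring it back down steeply.}}
\smallskip

The class contains SMG and its line-search, Newton and proximal variants. For SMG, the total decrease is almost surely infinite under the constant stepsize and linearly growing batches that give its $\widetilde O(T^{-1})$ rate. The result extends to the momentum method MoCo with exact updates and its standard diminishing schedule. With three or more objectives, any compact connected part of the Pareto set, including all of it, is approximately the limit set of all these runs from an open set of initial points on a suitable instance.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 90C29, 90C15, 62L20, 37N40.

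\noindent{\bf Keywords:} multi-objective optimization, stochastic multi-gradient descent, conflict avoidance, mini-batches, momentum, limit sets, universality.

\section{Introduction}
\label{sec:intro}

Multi-objective optimization looks for a compromise among $M$ losses. The multi-gradient descent algorithm (MGDA) moves in a direction that lowers all of them at once \citep{fliege2000,desideri2012}. On smooth strongly convex problems, its iterates converge to a Pareto-optimal point that is no worse than the initial point in any objective \citep{drummond2005}. This property, called conflict avoidance, is a main reason to prefer MGDA to a fixed weighted sum.

In learning, the step is computed on a mini-batch, which gives stochastic multi-gradient descent (SMG) \citep{mercier2018,liu2024}. \citet{chen2026} proved that SMG with a constant stepsize and linearly growing batches drives the squared Pareto-stationarity (PS) measure to zero at the rate $\widetilde O(T^{-1})$. The same work obtains the single-objective momentum rate for MoCo with exact MGDA updates.

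For one strongly convex objective, a small gradient locates the iterate. For $M$ objectives, the Pareto set typically has dimension $M-1$, and the position within it is the trade-off that the user receives. One might hope that this position settles down, or that it optimizes some hidden criterion. Failing that, one might hope that a better common descent step would stabilize it. This paper shows that none of these is true in general, even for least squares.
\begin{itemize}
\item \textbf{Universality (Theorem~\ref{thm:main}).} Given an inward-pointing Lipschitz flow on the weight simplex, we build a two-sample quadratic problem on which every run with a uniform common descent property and infinite total mini-batch decrease eventually tracks that flow. Tracking holds up to a change of clock, with any prescribed accuracy, on all windows of a prescribed length. One instance serves all methods that share the descent constant.
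\item \textbf{Standard schedules (Corollary~\ref{cor:clock} and Theorem~\ref{thm:moco}).} The total decrease is almost surely infinite for SMG when the sum of stepsize divided by batch size diverges. An analogous statement holds for MoCo with exact updates. This covers the SMG schedule and the diminishing MoCo schedule of \citet{chen2026}.
\item \textbf{Limit sets (Corollary~\ref{cor:limit}).} For $M\ge3$, the limit set of these runs can approximate any compact connected part of the Pareto set, from an open set of initial points.
\end{itemize}
These are worst-case results. The instance and its dimension depend on the flow and the accuracy, and all objectives use the same mini-batch, as in \citet{chen2026}.

Section~\ref{sec:setting} defines the methods and the instance and proves the auxiliary lemmas. Section~\ref{sec:dynamics} proves the main results, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:moco} treats momentum.

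\section{Problem setting and notation}
\label{sec:setting}

Let $M\ge2$. Each sample $z$ of a finite dataset $S$ defines a vector loss $F_z:\R^p\to\R^M$. The averages over $S$ and over a mini-batch $Z$ are $F_S$ and $F_Z$. The columns of $\nabla F(x)\in\R^{p\times M}$ are the gradients of the components of $F$. Unmarked norms are Euclidean or operator norms.

Let $\Delta\subset\R^M$ be the probability simplex, $\cA$ its affine hull, $\cT=\one^\perp$, and $\Pi$ the orthogonal projector onto $\cT$. For $Q=[q_1,\dots,q_M]$, the PS measure is
\[
r(Q):=\min_{\lambda\in\Delta}\|Q\lambda\|.
\]
A minimizer $\lambda$ is an MGDA weight, and $d_Q:=-Q\lambda$ is the MGDA direction. We use two known facts:
\begin{equation}
q_m^\top d_Q\le -r(Q)^2\quad\text{for all }m,
\qquad
|r(Q)-r(Q')|\le\max_m\|q_m-q'_m\|.
\label{eq:basic}
\end{equation}
The first is the optimality condition for the minimum-norm point. The second is the columnwise form of the Lipschitz lemma of \citet[Lemma~2]{chen2026}; see also \citet{svaiter2018}. It holds because $\|(Q-Q')\lambda\|\le\max_m\|q_m-q_m'\|$ on $\Delta$.

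\begin{table}[h]
\centering\small
\caption{Notation.}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$Q_t,\ r_t,\ \lambda_t$ & Mini-batch gradient matrix at $x_t$, its PS measure, and an MGDA weight.\\
$\delta_t,\ g_t$ & Step $x_{t+1}-x_t$ and the vector of decreases of the mini-batch losses.\\
$b,\ \varphi$ & Prescribed vector field on $\Delta$ and its flow.\\
$F_s=F+sN$ & Mixtures of the two sample losses, $|s|\le\sigma$.\\
$x(\lambda,s),\ x(\lambda),\ \cP$ & Minimizers of $\lambda^\top F_s$ and $\lambda^\top F$, and the Pareto set of $F$.\\
$\tau_t$ & Clock in which the flow is tracked.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mini-batch descent methods}

A \emph{mixture} is a convex combination of the sample losses $F_z$. Every mini-batch loss is a mixture.

\begin{definition}[Descent run]
\label{def:run}
Let $\kappa\in(0,1)$. Consider points $x_t\in\R^p$ and mixtures $F^t$ for $t\ge0$. Put $Q_t=\nabla F^t(x_t)$, $r_t=r(Q_t)$, $\delta_t=x_{t+1}-x_t$ and $g_t=F^t(x_t)-F^t(x_{t+1})$, and let $\lambda_t$ be an MGDA weight of $Q_t$. The sequence is a \emph{$\kappa$-descent run} if
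\begin{equation}
g_{t,m}\ge\kappa\, r_t\|\delta_t\|\qquad\text{for all }t\text{ and }m.
\label{eq:run}
\end{equation}
It is \emph{persistent} if $\sum_t\|g_t\|_1=\infty$.
\end{definition}

Condition~\eqref{eq:run} is a multi-objective form of the strong descent condition of \citet{absil2005}. It does not restrict how the mixtures or the steps are chosen. They may be random or depend on the whole past, and a mini-batch may be reused for several steps.

\begin{lemma}[Examples]
\label{lem:examples}
Let the sample losses be $L$-smooth. The following steps on $F^t=F_{Z_t}$ satisfy \eqref{eq:run}.
\begin{enumerate}
\item[(a)] The SMG step $\delta_t=\alpha_td_{Q_t}$ with $0\le\alpha_t\le1/L$, for $\kappa=1/2$.
\item[(b)] A step satisfying the Armijo rule $g_{t,m}\ge-c\,q_m^\top\delta_t$ for all $m$, with $c\in(0,1)$, along a minimizer $d$ of $\max_m\{q_m^\top d+\frac12d^\top H_md\}$, where $0\prec\underline hI\preceq H_m\preceq\bar hI$. Here $\kappa=c(\underline h/\bar h)^{1/2}$. This includes Newton steps on strongly convex losses \citep{fliege2009}.
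\item[(c)] A step satisfying the same rule along the Nash bargaining direction of \citet{navon2022}, which maximizes $\sum_m\log(-q_m^\top d)$ over $\|d\|\le1$, with no step when $r_t=0$. Here $\kappa=c/M$.
\item[(d)] The proximal step minimizing $\max_m\{F^t_m(x_t+\delta)-F^t_m(x_t)\}+\|\delta\|^2/(2\alpha_t)$ with $0<\alpha_t\le\bar\alpha$, for $\kappa=(1+L\bar\alpha)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_t$ and $Q=Q_t$.

(a) Smoothness and \eqref{eq:basic} give $g_{t,m}\ge\alpha_tr^2/2=r\|\delta_t\|/2$.

(b) Comparison with $d_Q/\bar h$ gives $-q_m^\top d\ge r^2/(2\bar h)+\underline h\|d\|^2/2\ge(\underline h/\bar h)^{1/2}r\|d\|$.

(c) First-order optimality against $d'=d_Q/r$ gives $\sum_m(q_m^\top d')/(q_m^\top d)\le M$. The $m$-th term is at least $r/|q_m^\top d|$, so $-q_m^\top d\ge r/M$.

(d) Comparison with $d_Q/(L+1/\alpha_t)$ gives
\[
g_{t,m}\ge\frac{r^2}{2(L+1/\alpha_t)}+\frac{\|\delta_t\|^2}{2\alpha_t}\ge\frac{r\|\delta_t\|}{\sqrt{1+L\alpha_t}}.\qedhere
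\]
\end{proof}

\begin{definition}[Inward field]
An \emph{inward field} is a Lipschitz map $b:\Delta\to\cT$ such that $b_m(\lambda)>0$ whenever $\lambda_m=0$. Its forward flow on $\Delta$ is $(\varphi_\tau)_{\tau\ge0}$.
\end{definition}

Any Lipschitz field on a compact subset of the relative interior of $\Delta$ extends to an inward field. The boundary condition therefore places no restriction on the dynamics in that subset.

\subsection{A problem with two samples}
\label{sec:instance}

Write $x=(u,v,y,\zeta)\in\R^M\times\R^I\times\R\times\R$, and let $e_1,\dots,e_M$ be the standard basis of $\R^M$. Given $\epsilon\in(0,1/4]$, vectors $a_i\in(1-\epsilon/2,1+\epsilon/2)^M$ and $c_i\in\R^M$ for $1\le i\le I$, and $\nu>0$, define $F=(f_1,\dots,f_M)$ and $N$ by
\begin{equation}
\begin{aligned}
f_m(x)&=\tfrac12\|u-e_m\|^2+\sum_{i=1}^I\big(\tfrac12a_{im}v_i^2-\nu v_i\big)+\tfrac12y^2+\tfrac12\zeta^2,\\
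N(x)&=y\,h(v),\qquad h(v)=\frac1\nu\sum_{i=1}^Iv_ic_i\in\R^M.
\end{aligned}
\label{eq:instance}
\end{equation}
The two sample losses are $F+\sigma N$ and $F-\sigma N$. Thus $F_S=F$, and the mixtures are $F_s=F+sN$ with $|s|\le\sigma$. We write $F^t=F_{s_t}$. For small $\sigma$, every component of every mixture is a quadratic with Hessian spectrum in $[1-\epsilon,1+\epsilon]$, hence a least-squares loss up to a constant. The coordinate $\zeta$ is needed only in Appendix~\ref{app:moco}.

For $(\lambda,s)$ near $\Delta\times\{0\}$ in $\cA\times\R$, the function $\lambda^\top F_s$ has a unique minimizer $x(\lambda,s)$. It is smooth in $(\lambda,s)$, and its $u$-component is $\lambda$. In particular,
\[
x(\lambda):=x(\lambda,0)=\big(\lambda,\ (\nu/a_i^\top\lambda)_{i\le I},\ 0,\ 0\big).
\]
By strong convexity, the Pareto set of $F$ is $\cP=\{x(\lambda):\lambda\in\Delta\}$. The front, and the value of $h$ along $\cP$, are
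\[
\Phi_0(\lambda):=F(x(\lambda)),\qquad \hat h(\lambda):=\sum_{i=1}^I\frac{c_i}{a_i^\top\lambda}.
\]

\subsection{Auxiliary lemmas}

The first lemma chooses $\hat h$ to be almost tangent to the front, with its tangential part given by $b$.

\begin{lemma}[Choice of the instance]
\label{lem:choice}
Let $b$ be an inward field, $\epsilon\in(0,1/4]$, and $\Lambda,\gamma>0$. One can choose $I,a_i,c_i,\nu$ so that the following hold for all $\lambda\in\Delta$. First, $\|x(\lambda)-(\lambda,0)\|\le\epsilon$ and $\lambda^\top\hat h(\lambda)\ge1/2$. Second, the linear map
\begin{equation}
\cT\times\R\ni(\dot\theta,\omega)\mapsto D\Phi_0(\lambda)\dot\theta+\omega\hat h(\lambda)\in\R^M
\label{eq:linear}
\end{equation}
is invertible, and the $\cT$-component $B(\lambda)$ of its inverse satisfies
\begin{equation}
\big\|B(\lambda)g+\Lambda(\lambda^\top g)\,b(\lambda)+\Pi g\big\|\le\tfrac\gamma2\|g\|\qquad\text{for all }g\in\R^M.
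\label{eq:B}
\end{equation}
\end{lemma}

\begin{proof}
The functions $\lambda\mapsto1/(a^\top\lambda)$ with $a\in(1-\epsilon/2,1+\epsilon/2)^M$ span a dense subspace of $C(\Delta)$. To see this, let a finite signed measure annihilate all of them. Differentiating in $a$ at $a=\one$ shows that it annihilates every monomial, so it is zero. The Hahn--Banach theorem gives the density.

Hence $\hat h$, which does not depend on $\nu$, can be made uniformly as close as we wish to
\[
h^\star(\lambda)=\one+\Lambda\big[(\lambda^\top b(\lambda))\one-b(\lambda)\big].
\]
Note that $\lambda^\top h^\star=1$ and $\Pi h^\star=-\Lambda b$.

With $a_i$ and $c_i$ fixed, let $\nu\to0$. Then $x(\lambda)\to(\lambda,0)$, and the $m$-th component of $\Phi_0$ tends to $\frac12\|\lambda-e_m\|^2$ in $C^1(\Delta)$. So \eqref{eq:linear} can be made uniformly close to
\[
(\dot\theta,\omega)\mapsto(\lambda^\top\dot\theta)\one-\dot\theta+\omega h^\star(\lambda).
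\]
If this expression equals $g$, pairing with $\lambda$ gives $\omega=\lambda^\top g$. Applying $\Pi$ then gives $\dot\theta=-\Lambda(\lambda^\top g)b(\lambda)-\Pi g$. The claims follow from compactness of $\Delta$ and continuity of matrix inversion.
\end{proof}

From now on, $F$ and $N$ are given by Lemma~\ref{lem:choice}. The letter $K$ denotes constants that may depend on $F,N,b,\Lambda,\gamma,\kappa$, but not on $\sigma$, $t$ or the run. ``Small $\sigma$'' means that $\sigma$ is below a threshold with the same dependence.

\begin{lemma}[Confinement]
\label{lem:tube}
For small $\sigma$, every $\kappa$-descent run stays in a bounded set determined by $x_0$ and the instance, and satisfies
\begin{equation}
\|x_t-x(\lambda_t,s_t)\|\le2r_t,\qquad\|\delta_t\|\le4r_t.
\label{eq:step}
\end{equation}
If the run is persistent, there is a time $t_1$ such that
\begin{equation}
r_t+\|\delta_t\|+\|g_t\|_1+\|x_t-x(\lambda_t)\|\le K\sigma\qquad\text{for all }t\ge t_1.
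\label{eq:tube}
\end{equation}
If $\dist(x_0,\cP)\le\sigma$, one can take $t_1=0$.
\end{lemma}

\begin{proof}
The function $\lambda_t^\top F_{s_t}$ is $\frac12$-strongly convex, has a gradient of norm $r_t$ at $x_t$, and does not increase in step $t$. This gives \eqref{eq:step}.

Let $D(x)=\dist(x,\cP)$, and consider the merit function \citep[cf.][]{tanabe2024}
\[
\cE(x)=\min_{\lambda\in\Delta}\lambda^\top\big[F(x)-F(x(\lambda))\big].
\]
The Hessian bounds give $D^2/4\le\cE\le D^2$ and $D/2\le r(\nabla F)\le2D$. Also, $\cE(x')-\cE(x)\le\max_m[f_m(x')-f_m(x)]$ for all $x,x'$.

Write $D_t=D(x_t)$. Since $\|\nabla N\|\le K(1+D)$, the Lipschitz bound in \eqref{eq:basic} gives, for small $\sigma$,
\[
D_t/4-K\sigma\le r_t\le3D_t+K\sigma.
\]
By \eqref{eq:step}, we then have $\|\nabla N\|\le K(1+D_t)$ on the segment $[x_t,x_{t+1}]$. Using $F=F_{s_t}-s_tN$ and \eqref{eq:run},
\[
\cE(x_{t+1})-\cE(x_t)\le-\big[\kappa r_t-K\sigma(1+D_t)\big]\|\delta_t\|\le-\big[\kappa D_t/8-K\sigma\big]\|\delta_t\|.
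\]
So there is a constant $K_1\ge1$ such that $D_t>K_1\sigma$ implies $\cE(x_{t+1})\le\cE(x_t)-\sigma\|\delta_t\|$. If instead $D_t\le K_1\sigma$, then $\|\delta_t\|\le K\sigma$, and hence $\cE(x_{t+1})\le K_2\sigma^2$ for a constant $K_2\ge K_1^2$. In both cases,
\[
\cE(x_{t+1})\le\max\{\cE(x_t),K_2\sigma^2\}.
\]
This proves boundedness.

If $D_t>K_1\sigma$ for all $t$, then $\sum_t\|\delta_t\|<\infty$. The gradients are bounded along the run, so the run is not persistent. Otherwise, let $t_1$ be the first time with $D_t\le K_1\sigma$. For $t\ge t_1$ we have $D_t\le K\sigma$, and so $r_t\le K\sigma$. The remaining bounds in \eqref{eq:tube} follow from \eqref{eq:step} and $\|x(\lambda,s)-x(\lambda)\|\le K\sigma$.
\end{proof}

The next lemma is the main step. When $s_t$ changes slowly, a run can travel back and forth indefinitely while making almost no decrease. Error terms proportional to the step length could then swamp the drift, however small their coefficient. We therefore construct a coordinate whose errors are proportional to the decrease itself.

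\begin{lemma}[Slow coordinate]
\label{lem:slow}
There is a smooth map $\Theta$ from a neighborhood of $\cP$ to $\cA$, independent of $\sigma$, with $\Theta(x(\lambda))=\lambda$ for $\lambda\in\Delta$ and the following property. For small $\sigma$, every step of a $\kappa$-descent run that satisfies \eqref{eq:tube} obeys
\begin{equation}
\big\|\Theta(x_{t+1})-\Theta(x_t)-\Lambda(\lambda_t^\top g_t)\,b(\lambda_t)-\Pi g_t\big\|\le\gamma\|g_t\|_1.
\label{eq:slow}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{1. Transport the front.}
For $(\lambda,s)$ near $\Delta\times\{0\}$, let $G=\nabla F_s(x(\lambda,s))$. Since $G\lambda=0$, the matrix $G^\top$ maps into $\lambda^\perp$. For $s=0$ and $\lambda\in\Delta$, the map $G^\top\partial_\lambda x$ equals $D\Phi_0(\lambda)$, which is injective on $\cT$ by Lemma~\ref{lem:choice}. It is therefore an isomorphism from $\cT$ to $\lambda^\perp$ at all nearby $(\lambda,s)$. Hence
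\[
G^\top\Big(\partial_\lambda x\,\frac{d\lambda}{ds}+\partial_sx\Big)=0
\]
is a smooth ordinary differential equation for $\lambda\in\cA$.

Let $\mu(\theta,s)$ be its solution with $\mu(\theta,0)=\theta$, for $\theta$ near $\Delta$ and $|s|$ small. Put $X(\theta,s)=x(\mu(\theta,s),s)$ and $\Phi(\theta,s)=F_s(X(\theta,s))$. By construction,
\begin{equation}
\Phi(\theta,0)=\Phi_0(\theta),\qquad\partial_s\Phi(\theta,s)=N(X(\theta,s)).
\label{eq:transport}
\end{equation}
Solving the equation backward shows that each $x(\lambda,s)$, with $\lambda\in\Delta$ and $|s|$ small, equals $X(\theta,s)$ for some $\theta$ within $K|s|$ of $\lambda$.

\smallskip
\textbf{2. Project onto the front along $\hat h$.}
Consider the map
\[
(\theta,\omega,s)\mapsto\big(\Phi(\theta,s)+\omega\hat h(\theta),\,s\big).
\]
By Lemma~\ref{lem:choice}, its derivative is invertible on the compact set $\Delta\times\{0\}\times\{0\}$. It is also injective on this set. Indeed, if $\Phi_0(\theta)=\Phi_0(\theta')$, then $x(\theta')$ minimizes $\theta^\top F$, so $x(\theta')=x(\theta)$ and $\theta'=\theta$. The map is thus a diffeomorphism on a neighborhood of this set.

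Let $\cJ(\phi,s)$ be the $\theta$-component of its inverse. Then $D_\phi\cJ(\Phi_0(\lambda),0)=B(\lambda)$. Differentiating the identity $\cJ(\Phi(\theta,s)+\omega\hat h(\theta),s)=\theta$ in $\omega$ and in $s$, and using \eqref{eq:transport}, gives
\begin{equation}
D_\phi\cJ\,\hat h(\theta)=0,\qquad\partial_s\cJ=-D_\phi\cJ\,N(X(\theta,s)).
\label{eq:Jid}
\end{equation}

Near $\cP\times\{0\}$, define $J(x,s)=\cJ(F_s(x),s)$ and $k=\partial_sJ$. Write $\theta=J(x,s)$, and let $\bar v,\bar y$ be the $v$- and $y$-components of $X(\theta,s)$. By \eqref{eq:Jid},
\begin{align}
k(x,s)&=D_\phi\cJ\,\big[N(x)-N(X(\theta,s))\big]\label{eq:k1}\\
&=D_\phi\cJ\,\big[y\,(h(v)-\hat h(\theta))-\bar y\,(h(\bar v)-\hat h(\theta))\big].\label{eq:k2}
\end{align}
If $x=x(\lambda,s)$, then $x=X(\theta,s)$ by Step~1, so \eqref{eq:k1} vanishes. In \eqref{eq:k2}, each product has two factors that vanish on $\cP\times\{0\}$. Therefore, for $\lambda\in\Delta$ and small $|s|$,
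\begin{equation}
k(x(\lambda,s),s)=0,\qquad Dk(x(\lambda),0)=0,
\label{eq:kzero}
\end{equation}
where $Dk$ is the derivative in both arguments.

\smallskip
\textbf{3. Remove the dependence on $s$.}
Near $\cP$, define
\begin{equation}
s^\star(x)=-\frac{y}{u^\top h(v)},\qquad\Theta(x)=J(x,s^\star(x)).
\label{eq:sstar}
\end{equation}
Both are smooth, since the denominator is at least $1/2$ on $\cP$. At $x(\lambda,s)$ we have $u=\lambda$ and $y+s\lambda^\top h(v)=0$. Hence $s^\star(x(\lambda,s))=s$ and $\Theta(x(\lambda))=\lambda$.

Fix a step satisfying \eqref{eq:tube}, and write $s,\lambda,r,g$ for $s_t,\lambda_t,r_t,g_t$. All points used below lie in a ball of radius $K\sigma$ around $(x(\lambda),0)$. On this ball, $\|Dk\|\le K\sigma$ by \eqref{eq:kzero}.

Let $x$ lie on $[x_t,x_{t+1}]$. By \eqref{eq:step}, $\|x-x(\lambda,s)\|\le6r$, so $|s^\star(x)-s|\le Kr$. The first identity in \eqref{eq:kzero} then gives $\|k(x,s^\star(x))\|\le K\sigma r$. Consequently, the function
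\[
R(x):=\Theta(x)-J(x,s)=\int_s^{s^\star(x)}k(x,s')\,ds'
\]
satisfies, on this segment,
\[
\|DR(x)\|=\Big\|k(x,s^\star(x))\,Ds^\star(x)+\int_s^{s^\star(x)}D_xk(x,s')\,ds'\Big\|\le K\sigma r.
\]
By \eqref{eq:run}, it follows that
\[
\|R(x_{t+1})-R(x_t)\|\le K\sigma r\|\delta_t\|\le K\sigma\|g\|_1.
\]

Finally, $F_s(x_t)$ and $F_s(x_{t+1})=F_s(x_t)-g$ are both within $K\sigma$ of $\Phi_0(\lambda)$. Since $\cJ$ is smooth,
\[
\|J(x_{t+1},s)-J(x_t,s)+B(\lambda)g\|\le K\sigma\|g\|_1.
\]
Adding the last two displays and using \eqref{eq:B} proves \eqref{eq:slow} once $K\sigma\le\gamma/2$.
\end{proof}

\section{Dynamics on the Pareto set}
\label{sec:dynamics}

\begin{theorem}[Every persistent descent run tracks the prescribed flow]
\label{thm:main}
Let $M\ge2$, let $b$ be an inward field, and let $\epsilon\in(0,1/4]$, $H>0$ and $\kappa\in(0,1)$. There are $F$ and $N$ of the form \eqref{eq:instance} and constants $\Lambda,\sigma_0>0$ such that, for every $\sigma\in(0,\sigma_0]$, the dataset with sample losses $F\pm\sigma N$ has the following properties.
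\begin{enumerate}
\item[(i)] All sample losses are quadratics with Hessian spectrum in $[1-\epsilon,1+\epsilon]$. The Pareto set is $\{x(\lambda):\lambda\in\Delta\}$, and $\|x(\lambda)-(\lambda,0)\|\le\epsilon$.
\item[(ii)] For any persistent $\kappa$-descent run, from any initial point, the nondecreasing clock
\[
\tau_t:=\Lambda\sum_{j<t}\lambda_j^\top g_j
\]
tends to infinity. There is a time $t_0$ such that, whenever $t'\ge t\ge t_0$ and $\tau_{t'}-\tau_t\le H$,
\begin{equation}
\tau_{t+1}-\tau_t\le\epsilon,\qquad
\|x_t-x(\lambda_t)\|\le\epsilon,\qquad
\big\|\lambda_{t'}-\varphi_{\tau_{t'}-\tau_t}(\lambda_t)\big\|\le\epsilon.
\label{eq:track}
\end{equation}
\item[(iii)] If $\|x_0-x(\lambda)\|\le\sigma$ for some $\lambda\in\Delta$ with $\min_m\lambda_m\ge\epsilon$, then one can take $t_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1. Choose the constants.}
By compactness, there are $0<\eta<\min\{\epsilon,1/(2M)\}$ and $c_0>0$ such that $b_m(\lambda)\ge c_0$ whenever $\lambda_m\le2M\eta$. Let $L_b$ be a Lipschitz constant of $b$. Choose $\Lambda$ so that
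\begin{equation}
\Lambda\ge\frac8{c_0\eta},\qquad\frac{5He^{L_bH}}{\eta\Lambda}\le\frac\epsilon2.
\label{eq:Lambda}
\end{equation}
Apply Lemma~\ref{lem:choice} with $\gamma=\eta/4$. The noise level $\sigma$ is chosen last and is small throughout. Part~(i) follows from the construction.

Consider a persistent run, and take $t_1$ from Lemma~\ref{lem:tube}. For $t\ge t_1$, write $\theta_t=\Theta(x_t)$ and $w_t=\lambda_t^\top g_t$. Lemmas~\ref{lem:tube} and~\ref{lem:slow} give
\begin{equation}
\|\theta_t-\lambda_t\|\le K\sigma,\qquad\|\theta_{t+1}-\theta_t\|\le K\|g_t\|_1\le K\sigma.
\label{eq:close}
\end{equation}

\smallskip
\textbf{2. Leave the boundary.}
Let $\Delta_\eta=\{\lambda\in\Delta:\min_m\lambda_m\ge\eta\}$, and let $\pi$ be the projection from $\cA$ onto $\Delta_\eta$. The function $U=\frac12\dist(\cdot,\Delta_\eta)^2$ has the $1$-Lipschitz gradient $\theta\mapsto\theta-\pi(\theta)$.

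Put $n_t=\lambda_t-\pi(\lambda_t)$. Since $(1-M\eta)\lambda_t+\eta\one\in\Delta_\eta$, we have $\|n_t\|\le M\eta\le1$. The optimality condition for the projection gives $n_t=-\Pi\chi$, where $\chi\ge0$ is supported on the indices with $\pi(\lambda_t)_m=\eta$. These indices have $\lambda_{t,m}\le2M\eta$. Using also $g_t\ge0$, we obtain
\[
n_t^\top b(\lambda_t)=-\chi^\top b(\lambda_t)\le-c_0\|n_t\|,
\qquad
n_t^\top\Pi g_t=w_t-\pi(\lambda_t)^\top g_t\le w_t-\eta\|g_t\|_1.
\]
By the smoothness of $U$, \eqref{eq:slow} and \eqref{eq:close},
\[
U(\theta_{t+1})-U(\theta_t)\le(1-c_0\Lambda\|n_t\|)\,w_t-(\eta-\gamma-K\sigma)\|g_t\|_1.
\]
Suppose that $\dist(\theta_t,\Delta_\eta)\ge\eta/4$. For small $\sigma$, we then have $\|n_t\|\ge\eta/8$, and \eqref{eq:Lambda} gives
\[
U(\theta_{t+1})\le U(\theta_t)-\tfrac\eta2\|g_t\|_1.
\]
Because the run is persistent, there is a first time $t_0\ge t_1$ with $\dist(\theta_{t_0},\Delta_\eta)<\eta/4$. Under the hypothesis of~(iii), this time is $t_0=t_1=0$.

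The distance cannot increase while it is at least $\eta/4$, and it changes by at most $K\sigma$ per step. It therefore stays below $\eta/4+K\sigma$ after time $t_0$. Thus, for $t\ge t_0$,
\begin{equation}
\theta_t\in\Delta,\qquad\min_m\lambda_{t,m}\ge\eta/2,\qquad\|g_t\|_1\le2w_t/\eta.
\label{eq:interior}
\end{equation}
The last inequality and persistence give $\tau_t\to\infty$.

\smallskip
\textbf{3. Compare with the flow.}
For $t\ge t_0$, \eqref{eq:slow} and \eqref{eq:interior} imply
\[
\big\|\theta_{t+1}-\theta_t-(\tau_{t+1}-\tau_t)\,b(\lambda_t)\big\|\le2\|g_t\|_1\le\frac4{\eta\Lambda}(\tau_{t+1}-\tau_t).
\]
In particular, $\theta_t$ does not move when the clock does not. Let $\theta(\tau)\in\Delta$ be the piecewise linear interpolation of the points $(\tau_t,\theta_t)$. By \eqref{eq:close}, for almost every $\tau\ge\tau_{t_0}$,
\[
\|\dot\theta(\tau)-b(\theta(\tau))\|\le\frac4{\eta\Lambda}+K\sigma\le\frac5{\eta\Lambda}.
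\]
Gronwall's inequality and \eqref{eq:Lambda} give $\|\theta_{t'}-\varphi_{\tau_{t'}-\tau_t}(\theta_t)\|\le\epsilon/2$ whenever $0\le\tau_{t'}-\tau_t\le H$. Replacing $\theta_t,\theta_{t'}$ by $\lambda_t,\lambda_{t'}$ costs at most $K\sigma(1+e^{L_bH})$, which is at most $\epsilon/2$ for small $\sigma$. The first two inequalities in \eqref{eq:track} follow from \eqref{eq:tube}.
\end{proof}

Theorem~\ref{thm:main} uses no probability. Sampling enters only to show that standard methods are persistent. We need two facts for this.

First, $s^\star$ in \eqref{eq:sstar} is Lipschitz on the compact set $\{x(\lambda,s):\lambda\in\Delta,\ |s|\le\sigma\}$. Extend it from this set to a Lipschitz function $\hat s:\R^p\to[-\sigma,\sigma]$. By \eqref{eq:step}, every descent run satisfies
\begin{equation}
|s_t-\hat s(x_t)|\le Kr_t\qquad\text{for all }t.
\label{eq:shat}
\end{equation}
From here on $\sigma$ is fixed, and $K$ may depend on it.

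Second, a martingale with bounded increments and predictable quadratic variation $A_T$ is almost surely $O(1)+o(A_T)$ \citep[Chapter~12]{williams1991}. We call this the martingale law.

\begin{corollary}[Persistence under random mini-batches]
\label{cor:clock}
On the instance of Theorem~\ref{thm:main}, let each $Z_t$ be sampled uniformly with replacement, independently of $x_t$ and the past, with deterministic size. Suppose a method produces a $\kappa$-descent run on $F^t=F_{Z_t}$ with $\|\delta_t\|\ge\alpha_tr_t$, where $(\alpha_t)$ is deterministic, nonnegative and bounded. If
\[
V_T:=\sum_{t<T}\frac{\alpha_t}{|Z_t|}\longrightarrow\infty,
\]
then almost surely the run is persistent and $\liminf_T\tau_T/V_T>0$. For $\kappa\le1/2$, this applies to SMG with stepsizes $\alpha_t\le1/(1+\epsilon)$.
\end{corollary}

\begin{proof}
The variable $s_t/\sigma$ is an average of $|Z_t|$ independent signs. Hence $|Z_t|s_t^2/\sigma^2$ has mean one and second moment at most three. By the Paley--Zygmund inequality and symmetry, $s_t\ge\sigma/(2\sqrt{|Z_t|})$ has probability at least $3/32$, and the same is true for $-s_t$.

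Let $\iota_t$ be the indicator of the event $|s_t-\hat s(x_t)|\ge\sigma/(2\sqrt{|Z_t|})$. Its conditional mean given the past is at least $3/32$. By \eqref{eq:run} and \eqref{eq:shat},
\[
\lambda_t^\top g_t\ge\kappa\alpha_tr_t^2\ge\frac{\alpha_t\iota_t}{K|Z_t|}.
\]
The martingale law gives $\sum_{t<T}\alpha_t\iota_t/|Z_t|\ge\frac3{32}V_T-o(V_T)$ almost surely. The statement about SMG follows from Lemma~\ref{lem:examples}(a).
\end{proof}

\begin{corollary}[Arbitrary limit sets]
\label{cor:limit}
Let $M\ge3$, let $\cC\subset\Delta$ be nonempty, compact and connected, and let $\epsilon\in(0,1/4]$ and $\kappa\in(0,1)$. There is a two-sample instance satisfying Theorem~\ref{thm:main}(i), and an open set of initial points that meets its Pareto set, with the following property. For every persistent $\kappa$-descent run started in this set, the set of limit points of $(x_t)$ is within Hausdorff distance $\epsilon$ of $\cC\times\{0\}$.
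\end{corollary}

\begin{proof}
The points of the relative interior of $\Delta$ at distance less than $\epsilon/4$ from $\cC$ form a connected open subset of $\cA$, and $\dim\cA\ge2$. This subset contains a smooth simple closed curve through any finite set of its points. So it contains such a curve $\Gamma$ within Hausdorff distance $\epsilon/4$ of $\cC$.

Choose $\varrho\le\epsilon/4$ so small that the $2\varrho$-neighborhood of $\Gamma$ in $\cA$ is tubular and lies in the relative interior of $\Delta$, and that $\varrho$ times the curvature of $\Gamma$ is at most $1/2$. Let $\pi_\Gamma$ be the nearest-point projection onto $\Gamma$, and let $\mathbf t$ be a unit tangent field along $\Gamma$. On the $\varrho$-neighborhood, set
\[
b(\lambda)=\mathbf t(\pi_\Gamma(\lambda))-(\lambda-\pi_\Gamma(\lambda)),
\]
and extend $b$ to an inward field. Along any orbit in this neighborhood, the distance to $\Gamma$ decays as $e^{-\tau}$, and the projection travels around $\Gamma$ at speed at least $1/2$.

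Apply Theorem~\ref{thm:main} with $H=2+2\operatorname{length}(\Gamma)$, a small accuracy $\epsilon'\le\varrho/3$, and $\sigma\le\epsilon'$. Take the initial points at distance less than $\sigma$ from $\{x(\lambda):\lambda\in\Gamma\}$. For small $\epsilon'$, part~(iii) gives $t_0=0$. Comparing $u$-components gives $\dist(\lambda_0,\Gamma)\le2\epsilon'$.

Choose times, starting from $0$, whose successive clock gaps lie in $[1,2]$. Over each gap, \eqref{eq:track} takes a distance $d\le\varrho$ from $\Gamma$ to at most $d/e+\epsilon'$. So the distance is at most $2\epsilon'$ at these times, and at most $3\epsilon'\le\varrho$ at all times.

Every orbit of duration $H$ that starts in the $\varrho$-neighborhood passes within $\varrho$ of every point of $\Gamma$. By \eqref{eq:track}, in every clock window of length $H$ that starts at an iterate, $\lambda_t$ passes within $\varrho+\epsilon'(1+\sup\|b\|)$ of every point of $\Gamma$. Finally, $\tau_t\to\infty$ and $\|x_t-(\lambda_t,0)\|\le2\epsilon'$. Taking $\epsilon'$ small proves the claim.
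\end{proof}

Taking $\cC=\Delta$, the iterates return infinitely often to within $3\epsilon$ of every Pareto-optimal point. Each objective thus moves back and forth forever between nearly its best and nearly its worst value on the front, although no step ever increases a mini-batch loss. For $M\ge4$, the field in Theorem~\ref{thm:main} may also contain a rescaled Lorenz system. The theorem then gives tracking on each window; it makes no claim about the long-run statistics of the tracked orbit.

\begin{remark}[Why the choice of direction does not help]
Equation~\eqref{eq:slow} splits the motion into two parts. The term $\Pi g_t$ belongs to the method, which decides how to share the decrease among the objectives. The term $\Lambda(\lambda_t^\top g_t)b(\lambda_t)$ belongs to the data. Conflict avoidance means $g_t\ge0$, so away from the boundary the first term is at most a fixed multiple of $\lambda_t^\top g_t$. The data can make $\Lambda$ as large as desired. A method that holds its own trade-off on such an instance must therefore violate \eqref{eq:run} or make only a finite total decrease.
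\end{remark}

\begin{remark}[Relation to the stationarity rate]
By Lemma~\ref{lem:tube}, the SMG iterates lie in a deterministic bounded set, so the variance assumption of \citet{chen2026} holds along the run. With a constant stepsize $\alpha\le1/(2L)$ and $|Z_t|=t+1$, the $\widetilde O(T^{-1})$ bound of that paper and the results above hold simultaneously. The logarithm in that bound comes from $V_T=\Theta(\log T)$. Corollary~\ref{cor:clock} shows that the same quantity drives the motion along the Pareto set. With constant stepsize and batch size, the clock grows at least linearly in $T$.

The divergence hypothesis cannot be dropped. If $V_\infty<\infty$ and $\alpha_t\le1/(2L)$, the one-step inequality in the proof of \citet[Theorem~1]{chen2026} and the theorem of \citet{robbins1971} show that $F_S(x_t)$ converges almost surely.
\end{remark}

\section{Related work}
\label{sec:related}

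\paragraph{Stochastic MGDA.}
The bias of the mini-batch MGDA direction is well known \citep{liu2024}. The closest negative result is that of \citet{zhou2022}, who show that stochastic gradient manipulation can fail to converge to Pareto-optimal solutions. The remedies include growing batches, momentum \citep{fernando2023,fernando2024}, and double sampling \citep{chen2024,xiao2023}. Recent work sharpens the rates \citep{chen2026,huang2026}, weakens the smoothness assumption \citep{zhuo2026}, or changes the geometry \citep{chayti2026}. In the nonconvex setting, these analyses bound the PS measure and, in several cases, the error of each direction. \citet{cao2026} study the effect of gradient variance on multi-task methods empirically. Our instances concern a different failure, which occurs while the iterates stay close to the Pareto set. We know of no earlier realization theorem for this motion.

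\paragraph{Noise-induced drift.}
Noise can move a process along a manifold of equilibria \citep{katzenberger1991}. \citet{li2022} use this to describe stochastic gradient descent near a manifold of minimizers. Directed motion from unbiased switching is also the principle of a ratchet \citep{reimann2002}. These ideas motivate our construction. The diffusion limits just cited concern a fixed update rule with vanishing stepsize, whereas Lemma~\ref{lem:slow} holds for each step of any rule satisfying \eqref{eq:run}. Our notion of tracking is a fixed-accuracy version of the pseudotrajectories of \citet{benaim1996}.

\paragraph{Universality of dynamics.}
\citet{smale1976} embedded arbitrary dynamics in systems of competing species. \citet{andrade2021} proved an approximation result of this kind for replicator learning in matrix games, and \citet{hsieh2021} exhibited spurious attractors shared by many min-max algorithms. \citet{mckelvey1976} showed that a suitable sequence of majority votes can lead anywhere. In our setting, the full-batch problem is strongly convex and MGDA converges on it. Each step is a unanimous improvement on its mini-batch, and the outcome is forced for every order of the mini-batches that yields a persistent run.

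\section{Conclusion}
\label{sec:conclusion}

Avoiding conflict on each mini-batch does not control the trade-off, even when the PS measure decays at the single-objective rate. On two-sample least-squares problems, the data can make every persistent descent run approximately follow a prescribed flow on the Pareto set.

Our results do not cover independent mini-batches for different objectives, double sampling, MoCo+, or rules that deliberately let some mini-batch losses increase. It remains open which of these admit a similar construction, and how large the dimension must be for a given flow and accuracy.

\appendix
\section{Momentum-based stochastic MGDA with exact MGDA updates}
\label{app:moco}

MoCo with exact MGDA updates \citep{fernando2023,chen2026} sets $Y_0=\nabla F_{Z_0}(x_0)$ and
\[
x_{t+1}=x_t+\alpha_td_{Y_t},\qquad Y_{t+1}=(1-\beta_{t+1})Y_t+\beta_{t+1}\nabla F_{Z_{t+1}}(x_{t+1}).
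\]
Its steps need not lower the current mini-batch losses. We show that it becomes a descent run once the lag of $Y_t$ is stored in the spare coordinate $\zeta$. Adding a memory term to the objective is a familiar device for inertial methods \citep{ochs2014}.

Delete $\zeta$ from \eqref{eq:instance}, and call the result the \emph{reduced instance}. Theorem~\ref{thm:main} also holds for it, since a run on the reduced instance is a run on the full one with $\zeta=0$.

\begin{theorem}[MoCo tracks the prescribed flow]
\label{thm:moco}
Let $\rho\in(0,1/6]$, and take the instance of Theorem~\ref{thm:main} or Corollary~\ref{cor:limit} with $\kappa\le\rho/24$. Run MoCo on the reduced instance with independent uniform mini-batches of a fixed size, sampled with replacement. Let $\beta_t\in(0,1]$ be deterministic with $\sum_t\beta_t^2=\infty$, and let $\alpha_t=\rho\beta_{t+1}$.

Then there are numbers $\zeta_t$, with $\zeta_0=0$, such that $(x_t,\zeta_t)$ is a $\kappa$-descent run on the full instance. This run is almost surely persistent. Consequently, the conclusions of Theorem~\ref{thm:main} or Corollary~\ref{cor:limit}, respectively, hold almost surely for MoCo.
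\end{theorem}

The hypotheses include the schedule $\alpha_t=c_\alpha(t+1)^{-1/2}$, $\beta_{t+1}=c_\beta(t+1)^{-1/2}$ of \citet{chen2026}. That schedule requires $c_\alpha/c_\beta\le1/(\sqrt{24M}L)$, which is less than $1/6$ here because $L\ge1$.

\begin{proof}
Write $F_{Z_t}=F_{\xi_t}$. The $\xi_t\in[-\sigma,\sigma]$ are independent and identically distributed, with mean zero and variance $\bar\sigma^2>0$. In step $t$, abbreviate $\beta=\beta_{t+1}$, $\alpha=\rho\beta$ and $\bar r_t=r(Y_t)$. All mixtures are $L$-smooth with $L=5/4$.

\smallskip
\textbf{1. MoCo is a descent run.}
Define $s_0=\xi_0$, $\ell_0=0$, and
\[
s_{t+1}=(1-\beta)s_t+\beta\xi_{t+1},\qquad\ell_{t+1}=(1-\beta)(\ell_t+\alpha\bar r_t).
\]
Since $F_s$ is affine in $s$,
\[
Y_{t+1}-\nabla F_{s_{t+1}}(x_{t+1})=(1-\beta)\big(Y_t-\nabla F_{s_t}(x_{t+1})\big).
\]
The step has length $\alpha\bar r_t$. By induction, each column of $Y_t-\nabla F_{s_t}(x_t)$ has norm at most $L\ell_t$. Moreover, $\ell_{t+1}\le(1-\beta)\ell_t+\beta\rho\bar r_t$, so convexity gives
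\[
\ell_{t+1}^2-\ell_t^2\le-\beta\ell_t^2+\rho\alpha\bar r_t^2.
\]

Set $\zeta_t=\sqrt2\,\ell_t$. Let $g_t,r_t,\delta_t$ refer to the sequence $(x_t,\zeta_t)$ on the full instance, with mixtures $F_{s_t}$. Smoothness and \eqref{eq:basic} give
\begin{align*}
g_{t,m}&\ge\alpha\bar r_t^2-L\alpha\ell_t\bar r_t-\tfrac L2\alpha^2\bar r_t^2+\beta\ell_t^2-\rho\alpha\bar r_t^2\\
&\ge\big(1-\rho-\tfrac{L\alpha}2-\tfrac{L^2\rho}2\big)\alpha\bar r_t^2+\tfrac\beta2\ell_t^2
&&\text{by Young's inequality}\\
&\ge\tfrac12\big(\alpha\bar r_t^2+\beta\ell_t^2\big)
&&\text{since }\alpha\le\rho\le1/6.
\end{align*}
Put $m_t=\bar r_t+\ell_t$. The Lipschitz bound in \eqref{eq:basic} gives $r_t\le\bar r_t+(L+\sqrt2)\ell_t$, and the recursion for $\ell_t$ gives $|\ell_{t+1}-\ell_t|\le\beta\ell_t+\alpha\bar r_t$. Therefore
\begin{equation}
g_t\ge\tfrac{\rho\beta}4m_t^2\,\one,\qquad r_t\le3m_t,\qquad\|\delta_t\|\le2\beta m_t.
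\label{eq:moco}
\end{equation}
This proves \eqref{eq:run} with constant $\rho/24$.

\smallskip
\textbf{2. The run is persistent.}
By \eqref{eq:moco}, it suffices to show that the event $\Omega_0=\{\sum_t\beta_{t+1}m_t^2<\infty\}$ has probability zero. Let $\hat s_t=\hat s(x_t,\zeta_t)$. By \eqref{eq:shat} and \eqref{eq:moco},
\[
|s_t-\hat s_t|\le Km_t,\qquad|\hat s_{t+1}-\hat s_t|\le K\beta m_t.
\]
It follows that
\[
s_{t+1}\hat s_{t+1}-s_t\hat s_t\le-\beta s_t^2+K\beta|s_t|m_t+\beta\hat s_{t+1}\xi_{t+1}.
\]
The last term is a bounded martingale difference, because $\hat s_{t+1}$ is determined before $Z_{t+1}$ is drawn. Its conditional variance is at most $K\beta(s_t^2+m_t^2)$.

Let $\Sigma_T=\sum_{t<T}\beta_{t+1}s_t^2$. Sum the last display, and apply the Cauchy--Schwarz inequality and the martingale law. Since $s_t\hat s_t$ is bounded, almost surely on $\Omega_0$,
\[
\Sigma_T\le O(1)+O(\Sigma_T^{1/2})+o(\Sigma_T).
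\]
Hence $\Sigma_\infty<\infty$ there. On the other hand,
\[
s_{t+1}^2-s_t^2\ge-2\beta s_t^2+\beta^2\bar\sigma^2+\big[2\beta(1-\beta)s_t\xi_{t+1}+\beta^2(\xi_{t+1}^2-\bar\sigma^2)\big].
\]
The bracket is a bounded martingale difference with conditional variance at most $K\beta^2$. Summing and applying the martingale law gives, almost surely,
\[
2\Sigma_T\ge(\bar\sigma^2-o(1))\sum_{t<T}\beta_{t+1}^2-O(1)\longrightarrow\infty.
\]
Thus $\Omega_0$ has probability zero.
\end{proof}

\end{document}
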